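\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\uv}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The Cost of Learning from Rejections in\\ Multivariate Gaussian Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alishahi, Ehyaei and Shojaie extended the Benjamini--Hochberg procedure to multivariate $z$-values by growing a rejection region using only the $z$-values already rejected. This paper determines how far that design can be taken when the dimension $d$ grows with the number $n$ of hypotheses. We use the two-group model with null $N(0,I_d)$ and alternative $N(\mu,I_d)$. The null odds $\omega=\pi_0/\pi_1$ and the norm $\rho=\|\mu\|$ are fixed and known, and the direction of $\mu$ is unknown and uniformly distributed. For $\log n\ll d\ll n$ and $k$ of order $d/\log(n/d)$, we find to first order the least number of false discoveries among the first $k$ rejections, over all rules for growing the region. To get beyond this scale,
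\[
\Big(\omega+\frac{\omega^2}{4}+o(1)\Big)\frac{d}{\rho^4\log(n/d)}
\]
false discoveries are necessary and sufficient. The step-down procedure therefore needs a head start of unconditional rejections, and we find its critical size. Below that size every rule has vanishing power, and just above it one rule has oracle power. Under finite-sample FDR control, the design can reach oracle power in probability if and only if $d=o(\log n)$. Sample splitting does so whenever $d=o(n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The false discovery rate (FDR) of Benjamini and Hochberg \cite{BH95} (BH) is the usual error criterion when many hypotheses are tested together. The BH procedure starts from a ranking of the hypotheses. When each hypothesis comes with a $d$-variate statistic, the best ranking is by likelihood ratio \cite{SC07,Chi08}. That ratio involves the unknown non-null distribution, so it has to be learned from the data being tested.

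One approach is to learn from a held-out or masked version of the data. Examples are sample splitting, BONuS \cite{BONuS} and AdaDetect \cite{MLMR24}. Chakraborty, Lee and Katsevich \cite{CLK26} recently computed the limiting power of sample splitting, BONuS and an in-sample benchmark in a Gaussian model with an unknown signal direction. All of these methods can learn from hypotheses that they do not reject.

Alishahi, Ehyaei and Shojaie \cite{AES16} (AES) proposed a different design. Their rejection region grows step by step, each enlargement depends only on the $z$-values inside the current region, and no rejection is withdrawn. A step-down BH test decides when to stop. AES argue that little is lost in this way, because the rejected $z$-values are the most informative ones, and they present the design as a route to optimal testing in high dimensions. Their optimality theorem, however, keeps $d$ fixed. In their simulations the gap to the oracle widens with $d$, which they attribute to kernel density estimation. This leaves open whether a better learner within the same design would close the gap.

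In this paper we give the limits of the design itself, in the Gaussian shift model of the first simulation study of AES. With $\omega$ and $\rho$ as in the abstract, let $\log n\ll d\ll n$ and put $K=d/\{\rho^4\log(n/d)\}$. Our main result gives an explicit function $v$ such that, with probability tending to one, every rule makes at least $(v(s)-o(1))K$ false discoveries among its first $sK$ rejections. One rule attains the whole curve, which increases to $\omega+\omega^2/4$. It follows that the step-down test at level $q$ has a sharp threshold. It can reach oracle power if slightly more than $s_qK$ initial rejections are exempt from the test, where $v(s_q)=\pi_0qs_q$, and its power vanishes with slightly fewer. Such an exemption gives up FDR control under the global null. If control is required, the critical dimension is $\log n$, whatever stopping rule is used; see Table~\ref{tab:regimes}. The lower bounds allow the rule to know $\rho$ and $\omega$, and the matching constructions use this knowledge.

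\begin{table}[t]
\centering
\caption{What is possible under finite-sample FDR control at level $q$, in the Gaussian model with fixed $\rho$ and $\pi_0$ and a uniformly random signal direction (Section~\ref{sec:exact}).}\label{tab:regimes}
\begin{tabular}{|l|l|l|}
\hline
Dimension & Learning from rejections only & Sample splitting\\ \hline
$d=o(\log n)$ & oracle power & oracle power\\
$d\asymp\log n$ & $\PP(\text{no rejection})$ bounded away from $0$ & oracle power\\
$\log n\ll d\ll n$ & $\PP(\text{no rejection})\ge 1-q-o(1)$ & oracle power\\ \hline
\end{tabular}
\end{table}

The closest lower bounds we know of concern bandits. Rajaraman, Han, Jiao and Ramchandran \cite{RHJR23} identified a burn-in cost in ridge bandits and bounded the learning trajectory by differential equations, up to logarithmic factors. The idea of describing a cold start in this way is theirs. Our feedback is different, since each observation is an unlabeled point drawn from an adaptively chosen set, and we determine the leading constant. For this we compare the law of the rejected points with that of an explicit self-exciting point process and close the comparison by Gronwall's inequality. The strategy is modeled on Yau's relative entropy method \cite{Yau91}. Our proofs do not use the theorems of AES.

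Section~\ref{sec:model} defines the model and the class of procedures. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} constructs the optimal rule and finds the critical head start. Section~\ref{sec:exact} treats finite-sample FDR control. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:disc} discusses the scope of the results.

\section{Nested Rejection Regions in the Gaussian Model}\label{sec:model}

Fix $\pi_1=1-\pi_0\in(0,1)$, $\rho>0$ and $q\in(0,1)$. The $n$ hypotheses are independent. Each has an unobserved label $\theta\sim\mathrm{Bernoulli}(\pi_1)$, with $\theta=0$ for a true null, and a $z$-value with law $N(\theta\mu,I_d)$, where $\|\mu\|=\rho$. To allow random subsampling, each $z$-value also carries an independent \emph{tag}, uniform on $[0,1]$. This amounts to appending one coordinate of pure noise. We write $z$ for a tagged point, and all vector operations ignore the tag.

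Let $F_0$ and $F_\mu$ be the null and marginal laws of a point. Thus
\[
\frac{dF_\mu}{dF_0}=\pi_0+\pi_1\ell_\mu,\qquad \ell_\mu(z)=e^{\ip{\mu}{z}-\rho^2/2}.
\]
Put $\gamma=nF_0$, and call $\gamma(A)$ the \emph{null mass} of $A$. Let $\sigma$ be the uniform law on $\{\|\mu\|=\rho\}$ and let $\PP=\int\PP_\mu\,d\sigma$. Limits are taken under $\PP$ as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. A lower bound under $\PP$ implies the same bound for the worst $\mu$. The rules we construct are rotation equivariant, so their guarantees hold for every $\mu$ of norm $\rho$.

\begin{defn}\label{def:rule}
A \emph{growth rule} starts from $\RR_0=\emptyset$. Having captured the points $z_1,\dots,z_k$, it chooses a score function $T_k$ with a continuous distribution under $F_0$. The choice depends measurably on $z_1,\dots,z_k$ and an independent random seed. The next capture $z_{k+1}$ is the data point outside $\RR_k$ with the highest score, and
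\[
\RR_{k+1}=\RR_k\cup\{z:T_k(z)\ge T_k(z_{k+1})\}.
\]
A \emph{nested rejection (NR) procedure} also chooses a cutoff for $T_k$ from the same information. It halts at the first $k$ for which no new point reaches the cutoff, and rejects the $R=k$ captured points.
\end{defn}

This is the scheme of \cite[Definition 1]{AES16} written in discrete steps. Between two captures a growing region learns only that the new territory is empty. Its path is therefore fixed by the past, and minus the time of entry serves as a score. The indices of the captured hypotheses carry no information in our model and can be simulated from the seed.

Let $\theta_j$ be the label of $z_j$. Put $V_k=\sum_{j\le k}(1-\theta_j)$ and $t_k=\gamma(\RR_k)$. The \emph{step-down BH procedure with head start $k_0$} has
\begin{equation}\label{eq:sd}
R=\min\{k\ge k_0:\ t_{k+1}>q(k+1)\},\qquad t_{n+1}=\infty .
\end{equation}
The case $k_0=0$ is the generalized BH procedure of AES, with the usual step-down convention. A head start plays the part of the initial region in their Algorithm~1, which is rejected without a test.

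Let $\bar\Phi$ be the standard normal tail function. The function $\Psi(c)=\pi_0+\pi_1\bar\Phi(c-\rho)/\bar\Phi(c)$ increases strictly from $1$ to $\infty$. Define $c^*$ by $\Psi(c^*)=1/q$. The oracle region targeted by AES is the half-space $\{\ip{\mu}{z}\ge\rho c^*\}$. We say that a sequence of procedures \emph{attains the oracle} if, in probability, the fraction of non-nulls rejected tends to $\bar\Phi(c^*-\rho)$ and the false discovery proportion (FDP) tends to $\pi_0q$.

\subsection{Two Basic Tools}

Fix the seed. The sequence $(z_j,\theta_j)_{j\le k}$ lies in the set of sequences with $z_{j+1}\notin\RR_j$ for all $j<k$. Densities on this set are taken with respect to $(\gamma\times\text{counting measure})^k$. A sequence is observed exactly when the other $n-k$ points avoid $\RR_k$, so its density under $\PP_\mu$ is
\[
p_{\mu,k}=\frac{n!}{(n-k)!\,n^k}\,\{1-F_\mu(\RR_k)\}^{n-k}\prod_{j\le k}\pi_{\theta_j}\ell_\mu(z_j)^{\theta_j}.
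\]
Given the sequence, the other points are independent draws from $F_\mu$ conditioned on $\RR_k^c$.

Call a pair $(\lambda_0,\lambda_1)$ \emph{predictable} if, on each $\RR_{j+1}\setminus\RR_j$, it agrees with a pair of nonnegative $\gamma$-integrable functions determined by the first $j$ points and their labels. Set
\[
g_k[\lambda_0,\lambda_1]=\prod_{j\le k}\lambda_{\theta_j}(z_j)\cdot\exp\Big\{-\int_{\RR_k}(\lambda_0+\lambda_1)\,d\gamma\Big\}.
\]

\begin{lemma}\label{lem:dens}
\begin{enumerate}
\item For a predictable pair, $g_k[\lambda_0,\lambda_1]$ has integral at most one.
\item If $k\le n/2$, then $p_{\mu,k}\le2g_k[\pi_0,\pi_1\ell_\mu]$.
\item If the data have density $p$, and $g\ge0$ has integral at most one, then $g\le e^ap$ with probability at least $1-e^{-a}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, fix the first $j$ points and labels, and consider the measure $(\lambda_0+\lambda_1)d\gamma$ on $\RR_j^c$. Let $G(z)$ be the mass it gives to $\{T_j\ge T_j(z)\}$. The score has no atoms, so $G$ maps this measure to Lebesgue measure on an interval starting at $0$. The factor for capture $j+1$ thus integrates to at most $\int_0^\infty e^{-y}dy=1$. Integrate out the captures from last to first.

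For part 2, put $F=F_\mu(\RR_k)$. The ratio $p_{\mu,k}/g_k$ is $\frac{n!}{(n-k)!n^k}(1-F)^{n-k}e^{nF}$. It is largest at $F=k/n$, where Stirling's formula bounds it by $e^{1/12}\sqrt{n/(n-k)}<2$. Part 3 is Markov's inequality for $g/p$.
\end{proof}

Call a random vector $X$ \emph{sub-Gaussian} if $\EE e^{\ip{a}{X}}\le e^{\|a\|^2/2}$ for all $a$. Standard normal vectors are sub-Gaussian, and so are vectors of independent centered Bernoulli variables. Comparing even moments with those of a normal vector shows that $\sqrt d\,\mu/\rho$ is sub-Gaussian under $\sigma$, that is,
\begin{equation}\label{eq:sphere}
\int e^{\ip{\mu}{a}}\,d\sigma\le e^{\rho^2\|a\|^2/(2d)}.
\end{equation}
The next lemma is standard; see \cite{HKZ12}.

\begin{lemma}\label{lem:quad}
Let $X$ be sub-Gaussian and $0\preceq M\preceq I$. Then $\EE e^{X^\top MX/4}\le e^{\tr M/2}$. For any event $E$ of probability $p>0$, we have $\EE[X^\top MX\mid E]\le2\tr M+4\log(1/p)$.
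\end{lemma}
\begin{proof}
With an independent standard normal vector $G$,
\[
\EE e^{X^\top MX/4}=\EE e^{\ip{M^{1/2}G}{X}/\sqrt2}\le\EE e^{G^\top MG/4}=\det(I-M/2)^{-1/2}\le e^{\tr M/2}.
\]
The second claim follows from Jensen's inequality conditionally on $E$.
\end{proof}

\section{A Lower Bound on the Number of False Discoveries}\label{sec:lower}

Put $L=\log(n/d)$ and $K=d/(\rho^4L)$. In this section we assume
\begin{equation}\label{eq:regime}
d/\log n\to\infty,\qquad d/n\to0 .
\end{equation}
Then $K$ and $L$ tend to infinity, both are $o(d)$, and $n=Ke^{(1+o(1))L}$. With $\omega=\pi_0/\pi_1$, define
\begin{equation}\label{eq:curve}
w(x)=\frac{1}{1+\omega e^{-x}},\quad
\kappa(x)=\int_0^x\frac{y\,dy}{w(y)^2},\quad
v(s)=\int_0^s\{1-w(\chi(y))\}\,dy,
\end{equation}
where $\chi$ is the inverse of $\kappa$ on $[0,\infty)$. Thus $(\chi^2)'=2w(\chi)^2$. The function $v$ is increasing and strictly concave, and $v'(0)=\pi_0$. A change of variables gives
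\begin{equation}\label{eq:vinf}
v(\kappa(x))=\int_0^xy\,(\omega e^{-y}+\omega^2e^{-2y})\,dy,\qquad v(\infty)=\omega+\frac{\omega^2}{4}.
\end{equation}

\begin{theorem}\label{th:lower}
Assume \eqref{eq:regime}. For every sequence of growth rules and all $s,\alpha>0$,
\[
\PP\big(V_{\lfloor sK\rfloor}\ge(v(s)-\alpha)K\big)\to1 .
\]
In particular, if $k_n\le n$ and $k_n/K\to\infty$, then $V_{k_n}\ge(\omega+\omega^2/4-\alpha)K$ w.h.p.
\end{theorem}

Before the proof, we give the heuristic behind \eqref{eq:curve}. Let $m$ be the posterior mean of $\mu$. A half-space with null mass of order $K$ lies at distance about $\sqrt{2L}$ from the origin. The best available log-likelihood ratio is therefore $x=\sqrt{2L}\|m\|$, and the next capture is non-null with probability $w(x)$. This capture adds about $\rho^4w(x)^2/d$ to $\|m\|^2$, so $x$ should follow $\chi$. The work lies in showing that no choice of regions extracts more information, whether from empty territory or about the labels of earlier captures.

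We use one tail bound repeatedly. For fixed $\eta>0$, put $r=(1+\eta)\sqrt{2L}$. Uniformly over unit vectors $\uv$, and for $F$ equal to $F_0$ or any $F_\mu$,
\begin{equation}\label{eq:tail}
n\int_{|\ip{\uv}{z}|>r}e^{|\ip{\uv}{z}|}\,dF\le ne^{-\{(1+\eta)^2-o(1)\}L}=o(K).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We may fix the seed, since a limit valid for every sequence of nonrandomized rules is uniform over such rules. Fix a large integer $J\ge s$ and set
\[
\delta=s/J,\quad \eta=\delta^{1/4},\quad b=\lfloor\delta K\rfloor,\quad r=(1+\eta)\sqrt{2L},\quad B=2\chi(s+1).
\]
Constants $C,C_0,C_1,C_2$ depend only on $s,\rho,\pi_1$, and not on $J$. Terms $o(K)$ may depend on $J$. For $i\le J$, block $i$ consists of the captures with indices in $I_i=\{(i-1)b+1,\dots,ib\}$. It adds the set $A_i=\RR_{ib}\setminus\RR_{(i-1)b}$ to the region.

\medskip\noindent\emph{Step 1: a reference process.}
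Start from $m_0=0$. On $A_i$, let $\phi(z)$ be $\ip{m_{i-1}}{z}$ clipped to $[-B,B]$. Put $w_j=w(\phi(z_j))$ and
\[
c_i=\pi_1\int_{A_i}e^{\phi}z\,d\gamma,\qquad
m_i=m_{i-1}+\frac{\rho^2}{d}\Big(\sum_{j\in I_i}w_jz_j-c_i\Big).
\]
None of these quantities involves the labels. The labels enter through
\[
\Delta_i=\sum_{j\in I_i}\theta_jz_j-c_i,\qquad
u_i=\frac{\rho^2}{d}\sum_{j\le ib}(\theta_j-w_j)z_j,
\]
which satisfy $m_i+u_i=\frac{\rho^2}{d}\sum_{l\le i}\Delta_l$. Let $p_i=\int p_{\mu,ib}\,d\sigma$ be the true density of the first $i$ blocks. Define
\[
\tilde p_i=g_{ib}[\pi_0,\pi_1e^\phi],\quad H_i=\log\frac{p_i}{\tilde p_i},\quad
W_i=\sum_{l\le i}\ip{u_{l-1}}{\Delta_l},\quad D_i=\int_{A_i}\ip{u_{i-1}}{z}^2d\gamma .
\]
The function $\tilde p_i$ is a function of the points times $\prod_jw_j^{\theta_j}(1-w_j)^{1-\theta_j}$. So under $\tilde p_i$, given the points, the labels are independent with means $w_j$. By Lemma~\ref{lem:dens}, any $g\ge0$ with integral at most one satisfies
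\begin{equation}\label{eq:cmp}
\log(g/\tilde p_i)\le H_i+\sqrt K\qquad\text{w.h.p.}
\end{equation}
We will use \eqref{eq:cmp} for four choices of $g$ for each $i$. Since $J$ is fixed, these bounds and those of Step 2 hold together w.h.p. The rest of the argument is deterministic on that event.

\medskip\noindent\emph{Step 2: a priori bounds.}
Since $F_\mu\ge\pi_0F_0$, the conditional probability that $t_{j+1}-t_j>y$, given $\mu$ and the past, is at most $e^{-\pi_0(1-j/n)y}$. By the law of large numbers, $\gamma(A_i)\le2b/\pi_0$ for all $i$ w.h.p. Enlarge $A_i$ to have exactly this null mass and apply Lemma~\ref{lem:quad}. Every orthogonal projection $\Pi$ then satisfies
\begin{equation}\label{eq:proj}
\int_{A_i}\|\Pi z\|^2d\gamma\le C\delta K(\operatorname{rank}\Pi+L).
\end{equation}
Taking rank one gives $\Sigma_i:=\int_{A_i}zz^\top d\gamma\preceq C\delta d\,I$. By the Cauchy--Schwarz inequality, $\|c_i\|^2\le C\delta bd$.

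A $d\times k$ standard normal matrix has operator norm above $\sqrt d+\sqrt k+y$ with probability at most $e^{-y^2/2}$ \cite{DS01}. Take $k\in\{b,Jb\}$ and $y=\sqrt{3kL}$. There are at most $e^{(1+o(1))kL}$ sets of $k$ data points, and the means add at most $\rho\sqrt k$ to the norm. So w.h.p.\ every matrix of $k$ data points has norm at most $\sqrt d+2\sqrt{kL}$. The case $k=Jb$ gives
\begin{equation}\label{eq:gram}
\Big\|\sum_{j\le Jb}a_jz_j\Big\|^2\le Cd\sum_ja_j^2\qquad\text{for all real }a_j .
\end{equation}
In particular, $\|u_i\|^2\le C/L$. For $k=b$ the norm is at most $(1+C\eta^2)\sqrt d$. With the bound on $c_i$, this gives
\begin{equation}\label{eq:block}
\Big\|\sum_{j\in I_i}a_jz_j-c_i\Big\|^2\le d\Big(\sum_{j\in I_i}a_j^2+C\eta^2b\Big)\qquad\text{for all }a_j\in[0,1].
\end{equation}

Let $\uv_{i-1}$ be the direction of $m_{i-1}$, chosen arbitrarily if $m_{i-1}=0$. Condition on $\mu$ and the first $i-1$ blocks. If $F_0(\RR_{(i-1)b})\le1/2$, which holds w.h.p., each remaining point has density at most $2/\pi_0$ with respect to $F_\mu$. Sum over all remaining points and use \eqref{eq:tail} and Markov's inequality. W.h.p.,
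\begin{equation}\label{eq:out}
\sum_{j\in I_i}|\ip{\uv_{i-1}}{z_j}|\,1\{|\ip{\uv_{i-1}}{z_j}|>r\}=o(K).
\end{equation}

In Steps 3--5 we fix $i\le J$ and suppose that
\begin{equation}\label{eq:hyp}
r\|m_l\|\le B\qquad\text{for all }l<i .
\end{equation}
Step 6 verifies this by induction. Under \eqref{eq:hyp}, clipping on $A_l$, for $l\le i$, occurs only where $|\ip{\uv_{l-1}}{z}|>r$. Hence \eqref{eq:tail} and \eqref{eq:out} give, for $l\le i$ and $a_j\in[0,1]$,
\begin{equation}\label{eq:clip}
\Big\langle m_{l-1},\sum_{j\in I_l}a_jz_j-c_l\Big\rangle=\sum_{j\in I_l}a_j\phi(z_j)-\pi_1\int_{A_l}\phi e^\phi d\gamma+o(K).
\end{equation}

\medskip\noindent\emph{Step 3: integrating out $\mu$.}
Write $\RR=\RR_{ib}$, $S=\sum_{j\le ib}\theta_jz_j$ and $N=\sum_{j\le ib}\theta_j$. By Lemma~\ref{lem:dens}, $e^{H_i}\le2\int e^{\mathcal E(\mu)}d\sigma$, where
\[
\mathcal E(\mu)=\ip{\mu}{S}-\frac{N\rho^2}{2}-\sum_{j\le ib}\theta_j\phi(z_j)-\pi_1\int_\RR(\ell_\mu-e^\phi)\,d\gamma .
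\]
For any sufficiently large constant $C_0$, Lemma~\ref{lem:void} below shows that
\[
\int_\RR(\ell_\mu-e^\phi)\,d\gamma\ge\int_\RR e^\phi(\ip{\mu}{z}-\phi)\,d\gamma-o(K)
\]
for all $\mu$ outside a set $E$ with $\sigma(E)\le e^{-C_0K}$. For every $\mu$ we have $\mathcal E(\mu)\le\ip{\mu}{S}+CK$, and $\|S\|^2\le CdK$ by \eqref{eq:gram}. The Cauchy--Schwarz inequality and \eqref{eq:sphere} give $\int_Ee^{\mathcal E}d\sigma\le e^{CK-C_0K/2}$, with $C$ independent of $C_0$. Choose $C_0$ so that this is at most one. Outside $E$,
\[
\mathcal E(\mu)\le\Big\langle\mu,\sum_{l\le i}\Delta_l\Big\rangle-\frac{N\rho^2}{2}-X+o(K),\qquad
X=\sum_{j\le ib}\theta_j\phi(z_j)-\pi_1\int_\RR\phi e^\phi d\gamma .
\]
Now integrate using \eqref{eq:sphere}. By \eqref{eq:block} and \eqref{eq:clip} with $a_j=\theta_j$, the resulting quadratic term is
\begin{align*}
\frac{\rho^2}{2d}\Big\|\sum_{l\le i}\Delta_l\Big\|^2
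&=\sum_{l\le i}\ip{m_{l-1}+u_{l-1}}{\Delta_l}+\frac{\rho^2}{2d}\sum_{l\le i}\|\Delta_l\|^2\\
&\le X+W_i+\frac{N\rho^2}{2}+C\eta^2K .
\end{align*}
The terms $X$ and $N\rho^2/2$ cancel. For large $n$ we obtain
\begin{equation}\label{eq:HW}
H_i\le W_i^++C\eta^2K .
\end{equation}

\medskip\noindent\emph{Step 4: the true density is close to the reference.}
Apply \eqref{eq:cmp} to $g_{ib}[\pi_0,\pi_1e^{\phi+2y}]$, where $y=\ip{u_{l-1}}{z}$ on $A_l$. This pair is predictable, so
\[
2W_i-\pi_1\int_\RR e^\phi(e^{2y}-1-2y)\,d\gamma\le H_i+\sqrt K .
\]
Recall that $r\|u_{l-1}\|\le C$. Where $|y|\le r\|u_{l-1}\|$, the integrand is at most $Cy^2$. The remaining part of the integral is $o(K)$ by \eqref{eq:tail}. Thus $2W_i\le H_i+C\sum_{l\le i}D_l+o(K)$. Together with \eqref{eq:HW}, this gives, for either sign of $W_i$,
\begin{equation}\label{eq:HD}
H_i\le C\sum_{l\le i}D_l+C\eta^2K .
\end{equation}

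Next, $D_l$ is a quadratic form in $(\theta_j-w_j)_{j\le(l-1)b}$. Its matrix $M_l$ has entries $\rho^4d^{-2}z_j^\top\Sigma_lz_{j'}$ and does not involve the labels. By \eqref{eq:gram} and the bound on $\Sigma_l$, we have $0\preceq M_l\preceq C_1\delta I$. Let $\Pi$ project onto the span of these $z_j$. Then \eqref{eq:gram} and \eqref{eq:proj} give
\[
\tr M_l\le\frac Cd\int_{A_l}\|\Pi z\|^2d\gamma\le\frac{CK(K+L)}{d}=o(K).
\]
Summing over the labels first and using Lemma~\ref{lem:quad} shows that
\[
g=\tilde p_l\,1\{M_l\preceq C_1\delta I\}\exp\Big\{\frac{D_l-2\tr M_l}{4C_1\delta}\Big\}
\]
has integral at most one. So \eqref{eq:cmp} yields $D_l\le C\delta H_l+o(K)$. Inequality \eqref{eq:HD} holds at every index $i'\le i$, and therefore
\[
H_{i'}^+\le C\delta\sum_{l\le i'}H_l^++C\eta^2K\qquad(i'\le i).
\]
Take $J$ so large that $C\delta\le1/2$, and move the term $l=i'$ to the left. Since $J\delta=s$, the discrete Gronwall inequality gives
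\begin{equation}\label{eq:H}
H_i\le C\eta^2K .
\end{equation}

\medskip\noindent\emph{Step 5: two laws of large numbers.}
The function $\tilde p_i\exp\{\eta\sum_{j\le ib}(\theta_j-w_j)-\eta^2ib/2\}$ has integral at most one. Hence \eqref{eq:cmp} and \eqref{eq:H} give
\begin{equation}\label{eq:labels}
\sum_{j\le ib}\theta_j\le\sum_{j\le ib}w_j+C\eta K .
\end{equation}
Next let $\psi=\phi\,w(\phi)$, so that $|\psi|\le B$ and $\psi\,(\pi_0+\pi_1e^\phi)=\pi_1\phi e^\phi$. Apply \eqref{eq:cmp} to $g_{ib}[\pi_0e^{\eta\psi},\pi_1e^{\phi+\eta\psi}]$ and use $e^{\eta\psi}-1\le\eta\psi+C\eta^2$. With \eqref{eq:H}, this gives
\[
\sum_{j\le ib}w_j\phi(z_j)-\pi_1\int_\RR\phi e^\phi d\gamma\le C\eta K .
\]
Expand $\|m_i\|^2$ along its recursion, and use \eqref{eq:block} and \eqref{eq:clip} with $a_j=w_j$. The last display bounds the cross terms, so $\|m_i\|^2\le\rho^4d^{-1}(\sum_{j\le ib}w_j^2+C\eta K)$.

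Put $x_l=\sqrt{2L}\|m_l\|$. By \eqref{eq:out}, all but $o(K)$ indices $j\in I_l$ have $\phi(z_j)\le(1+\eta)x_{l-1}$. The function $w$ is increasing and Lipschitz. So for $l\le i$ these indices satisfy
\begin{equation}\label{eq:wj}
w_j\le w(x_{l-1})+C\eta .
\end{equation}
Since $L\rho^4/d=1/K$, we conclude that
\begin{equation}\label{eq:rec}
x_i^2\le2\delta\sum_{l=0}^{i-1}w(x_l)^2+C_2\eta .
\end{equation}

\medskip\noindent\emph{Step 6: comparison with the curve.}
Let $\tau=\kappa(\sqrt{C_2\eta})$, and take $J$ so large that $\tau\le1$. We claim that $x_i\le\chi(\tau+i\delta)$ for all $i\le J$. This is clear for $i=0$. If it holds for all $l<i$, then $r\|m_l\|=(1+\eta)x_l\le B$, which is \eqref{eq:hyp}. Hence \eqref{eq:rec} applies, and by monotonicity
\[
x_i^2\le\chi(\tau)^2+2\int_\tau^{\tau+i\delta}w(\chi(y))^2dy=\chi(\tau+i\delta)^2 .
\]
This proves the claim. Finally, \eqref{eq:labels} and \eqref{eq:wj} with $i=J$ give
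\[
\frac{V_{\lfloor sK\rfloor}}{K}\ge\frac{V_{Jb}}{K}\ge s-\int_\tau^{\tau+s}w(\chi(y))\,dy-C\eta\ge v(s)-\tau-C\eta .
\]
For large $J$ we have $\tau+C\eta<\alpha$. It remains only to prove the lemma used in Step 3.
\end{proof}

\begin{lemma}\label{lem:void}
Assume \eqref{eq:regime} and fix $C_0>0$. There is a sequence $\alpha_n\to0$ with the following property. For every set $\RR$ with $\gamma(\RR)\le C_0K$ and every bounded function $\phi$,
\begin{equation}\label{eq:void}
\int_\RR\ell_\mu\,d\gamma\ge\int_\RR e^\phi(1+\ip{\mu}{z}-\phi)\,d\gamma-\alpha_nK
\end{equation}
for all $\mu$ outside a set of $\sigma$-measure at most $e^{-C_0K}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:void}]
Let $E$ be any set with $\sigma(E)>e^{-C_0K}$. Let $\nu$ be $\sigma$ conditioned on $E$, with mean $\bar\mu$ and covariance matrix $Q$. We show that, uniformly in $E$ and $\RR$,
\begin{equation}\label{eq:avg}
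\iint_\RR\ell_\mu\,d\gamma\,d\nu\ge\int_\RR e^{\ip{\bar\mu}{z}}d\gamma-o(K).
\end{equation}
Since $e^y\ge e^\phi(1+y-\phi)$, inequality \eqref{eq:void} then holds on average over $E$. So it cannot fail everywhere on $E$, which proves the lemma.

Apply Lemma~\ref{lem:quad} to $\sqrt d\,\mu/\rho$ and the projection onto the top $\lceil K\rceil$ eigenvectors of $\EE_\nu\mu\mu^\top$. The corresponding eigenvalues have sum $O(K/d)=O(1/L)$. Each remaining eigenvalue is therefore $O(1/d)$, and the trace is $\rho^2$. Since $\EE_\nu\mu\mu^\top=Q+\bar\mu\bar\mu^\top$,
\begin{equation}\label{eq:cov}
\|\bar\mu\|^2=O(1/L),\qquad \tr Q^2=O(L^{-2}+d^{-1})=o(1/L).
\end{equation}
Let $a$ be the probability of $\RR$ for a point with law $N(\bar\mu,I_d)$; we may assume $a>0$. By \eqref{eq:cov} and \eqref{eq:tail}, $\int_\RR e^{\ip{\bar\mu}{z}}d\gamma=O(K)$. This integral equals $nae^{\|\bar\mu\|^2/2}$. Hence $na=O(K)$, and the integral is $na+o(K)$.

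Put $u=\mu-\bar\mu$, and consider the convex function $h(y)=\EE_\nu e^{\ip{u}{y}-\|u\|^2/2}$. Let $Y$ be standard normal. Then $\EE h(Y)=1$. For an independent copy $u'$ of $u$, the variable $\ip{u}{u'}$ is centered and bounded by $4\rho^2$, so
\[
\EE\|\nabla h(Y)\|^2=\EE\big[\ip{u}{u'}e^{\ip{u}{u'}}\big]\le e^{4\rho^2}\EE\ip{u}{u'}^2=e^{4\rho^2}\tr Q^2=o(1/L).
\]
Let $Y'$ have the law of $z-\bar\mu$, where $z\sim N(\bar\mu,I_d)$ is conditioned on $\RR$. The left side of \eqref{eq:avg} equals $na\,\EE h(Y')$. The law of $Y'$ has density at most $1/a$ with respect to that of $Y$.

We finish with a standard transport argument for convex functions. Talagrand's inequality \cite{Tal96} states that the squared quadratic Wasserstein distance to the standard normal law is at most twice the relative entropy. So there is a coupling with $\EE\|Y'-Y\|^2\le2\log(1/a)$. By convexity and the Cauchy--Schwarz inequality,
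\[
\EE h(Y')\ge\EE h(Y)+\EE\ip{\nabla h(Y)}{Y'-Y}\ge1-o(L^{-1/2})\sqrt{\log(1/a)} .
\]
The function $a\sqrt{\log(1/a)}$ increases near zero, so $na\sqrt{\log(1/a)}=O(K\sqrt L)$. Thus $na\,\EE h(Y')\ge na-o(K)$, which is \eqref{eq:avg}.
\end{proof}

\section{An Optimal Growth Rule}\label{sec:upper}

Algorithm~\ref{alg} attains the bound of Theorem~\ref{th:lower}. It uses the tags to divide the data into folds, so that each new direction is applied to fresh points. Points outside the fold in use are ranked last, by their tags. Stage 1 follows the curve $v$, and Stages 2 and 3 lead from there to the oracle region.

\begin{algorithm}[t]
\caption{A Growth Rule That Attains the Lower Bound}\label{alg}
\textbf{Initialization.} Given an integer $J\ge3$, put $\epsilon=1/J$, $\delta=J^{-1/2}$ and $b=\lfloor\delta K\rfloor$. Split the tag interval $[0,\epsilon)$ into $J$ equal folds. Put $\hat m_0=0$, $\xi_0=0$ and $\xi_i=\{\xi_{i-1}^2+2\delta w(\xi_{i-1})^2\}^{1/2}$.

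\smallskip
\textbf{Stage 1.} For $i=1,\dots,J$, capture the $b$ points of fold $i$ with the largest $\ip{\hat m_{i-1}}{z}$; for $i=1$, rank by tag. Let $Y_i$ be the projection of their sum onto $\hat m_{i-1}^\perp$, and set $\hat m_i=\hat m_{i-1}+\rho^2d^{-1}w(\xi_{i-1})Y_i$. At the end, put $\uv=\hat m_J/\|\hat m_J\|$.

\smallskip
\textbf{Stage 2.} In the fold $[\epsilon,2\epsilon)$, lower a threshold on $\ip{\uv}{z}$ from $\infty$ to $\sqrt L$. Let $\bar z$ be the projection onto $\uv^\perp$ of the mean of the points captured, or $0$ if there are none. Put $\hat\mu=\bar z+\{(\rho^2-\|\bar z\|^2)^+\}^{1/2}\uv$.

\smallskip
\textbf{Stage 3.} In the fold $[2\epsilon,1]$, lower a threshold on $\ip{\hat\mu}{z}/\|\hat\mu\|$ from $\infty$.
\end{algorithm}

We first relate null mass to false discoveries. Under \eqref{eq:regime}, every growth rule satisfies
\begin{equation}\label{eq:tV}
\pi_0t_k=V_k+o_P(K)\qquad\text{for deterministic }k=O(K).
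\end{equation}
Indeed, Lemma~\ref{lem:dens} applied under $\PP_\mu$ to $g_k[\pi_0e^a,\pi_1\ell_\mu]$ gives $aV_k-\pi_0(e^a-1)t_k\le\sqrt K+\log2$ w.h.p. Now take $a=\pm K^{-1/4}$ and use $V_k\le k$.

\begin{theorem}\label{th:upper}
Assume \eqref{eq:regime}, and run Algorithm~\ref{alg} with $J=J_n\to\infty$ sufficiently slowly. Let $k_n=Jb$ be the length of Stage 1. Then $k_n/K\to\infty$ and, in probability,
\[
\max_{k\le k_n}\Big\{\Big|\frac{V_k}{K}-v\Big(\frac kK\Big)\Big|+\Big|\frac{\pi_0t_k}{K}-v\Big(\frac kK\Big)\Big|\Big\}\to0,
\qquad \sqrt L\,\ip{\mu}{\uv}\to\infty .
\]
In particular, $V_{k_n}/K\to\omega+\omega^2/4$ in probability.
\end{theorem}
\begin{proof}
First fix $J$ and work under $\PP_\mu$. We show by induction that, in probability,
\begin{equation}\label{eq:se}
2L\|\hat m_i\|^2\to\xi_i^2,\qquad 2L\ip{\hat m_i}{\mu}\to\xi_i^2,\qquad \frac{V_{ib}}{K}\to\delta\sum_{l<i}\{1-w(\xi_l)\}.
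\end{equation}
Condition on the fold memberships and on the earlier folds. Let $N_i$ be the number of non-nulls in block $i$. Clearly $N_1/b\to\pi_1=w(\xi_0)$.

For $i>1$, the normalized scores in fold $i$ are independent with law $\pi_0N(0,1)+\pi_1N(a,1)$, where $\sqrt{2L}\,a\to\xi_{i-1}$ by induction. The size of the fold is of order $n$. Fix $\alpha\in(0,1)$. The expected number of scores above $(1+\alpha)\sqrt{2L}$ is $o(K)$. The expected number above $(1-\alpha)\sqrt{2L}$ is of larger order than $K$. So all but $o_P(b)$ of the top $b$ scores lie between these values. Given the scores, the labels are independent, and a point with score $y$ is non-null with probability $w(ay-a^2/2)$. Letting $\alpha\to0$ gives $N_i/b\to w(\xi_{i-1})$.

Given the scores and labels, $Y_i=N_i\mu^\perp+\sqrt b\,G$. Here $\mu^\perp$ is the projection of $\mu$ onto $\hat m_{i-1}^\perp$, and $G$ is standard normal in that subspace. We have $\|\mu^\perp\|\to\rho$, $b\to\infty$ and $b=o(d)$. Hence
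\[
\|Y_i\|^2=(1+o_P(1))\,bd,\qquad \ip{Y_i}{\mu}=(1+o_P(1))\,b\rho^2w(\xi_{i-1}).
\]
Since $Y_i\perp\hat m_{i-1}$, each of the first two quantities in \eqref{eq:se} increases by $2\delta w(\xi_{i-1})^2+o_P(1)$. This proves \eqref{eq:se}.

We next compare $\xi_i$ with the curve. We have $\xi_i-\xi_{i-1}\le\sqrt{2\delta}$ and $\int_{\xi_{i-1}}^{\xi_i}y\,dy=\delta w(\xi_{i-1})^2$. Both $\log w$ and $\log(1-w)$ are Lipschitz. So, uniformly in $i$,
\[
\kappa(\xi_i)=(1+O(\sqrt\delta))\,i\delta,\qquad
v(\kappa(\xi_i))=(1+O(\sqrt\delta))\,\delta\sum_{l<i}\{1-w(\xi_l)\}.
\]
Since $v$ is increasing, concave and bounded, the last limit in \eqref{eq:se} is $v(i\delta)+O(\sqrt\delta)$. By \eqref{eq:tV}, $\pi_0t_{ib}/K$ has the same limit. Monotonicity extends both estimates to all $k\le Jb$, with a further error of at most $\delta$. Also $\sqrt{2L}\ip{\mu}{\uv}\to\xi_J$. As $J\to\infty$ we have $\delta\to0$, $J\delta\to\infty$ and $\xi_J\to\infty$. A diagonal argument completes the proof.
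\end{proof}

\subsection{The Critical Head Start for the Step-Down BH Procedure}

The function $v(s)/s$ decreases strictly from $\pi_0$ to $0$. Hence there is a unique $s_q>0$ with $v(s_q)=\pi_0q\,s_q$.

\begin{theorem}\label{th:head}
Assume \eqref{eq:regime}, and consider the procedure \eqref{eq:sd} with a deterministic head start $k_0$.
\begin{enumerate}
\item If $\limsup k_0/K<s_q$, then $R\le s_qK$ w.h.p.\ for every sequence of growth rules. The fraction of non-nulls rejected thus tends to zero in probability.
\item If $\liminf k_0/K>s_q$ and $k_0=o(n)$, then the procedure attains the oracle with the growth rule of Theorem~\ref{th:upper}.
\end{enumerate}
\end{theorem}

Part 2 needs a lemma on the last two stages. Within either stage, let $N$ and $t$ denote the number of captures and the null mass added so far in that stage.

\begin{lemma}\label{lem:finish}
Suppose that $L\to\infty$ and $1/L\le\epsilon\to0$. Let $\uv$ be a unit vector determined by the points with tags below $\epsilon$. Suppose that $\Gamma:=\pi_1\exp(\sqrt L\ip{\mu}{\uv}-\rho^2/2)\to\infty$ in probability.
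\begin{enumerate}
\item In Stage 2, $\Gamma\sup t/(N+1)=O_P(1)$. Also, $\|\hat\mu-\mu\|\to0$ in probability.
\item For each $\alpha>0$ there is $q'<q$ such that, w.h.p., $t\le q'(N+1)$ in Stage 3 at all thresholds above $c^*+\alpha$. At any fixed threshold $c$, the null mass and the numbers of null and non-null captures, divided by $n$, tend in probability to $\bar\Phi(c)$, $\pi_0\bar\Phi(c)$ and $\pi_1\bar\Phi(c-\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:finish}]
For each stage, condition on $\mu$, the tags and the earlier folds. The scores in the fold are then independent and identically distributed. The fold size is $1+o_P(1)$ times its mean. Uniform order statistics can be written as normalized partial sums of exponential variables. By the strong law, it follows that, uniformly over thresholds,
\begin{equation}\label{eq:os}
\text{expected number of scores above the threshold}\le O_P(1)\,(N+1).
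\end{equation}

In Stage 2, put $a=\ip{\mu}{\uv}$, which is positive w.h.p. On $[\sqrt L,\infty)$ the score density is at least $\Gamma$ times the null density, so \eqref{eq:os} gives the first claim. The expected number of captures is at least of order $n\epsilon\bar\Phi(\sqrt L)=de^{(1/2+o(1))L}$, which is of larger order than $d$. Given its score, a capture is null with probability at most $1/\Gamma$. Given the scores and labels, the projections onto $\uv^\perp$ are independent normal vectors with means $\theta(\mu-a\uv)$ and identity covariance. Thus $\|\bar z-(\mu-a\uv)\|\to0$. Since $a>0$, this gives $\|\hat\mu-\mu\|\to0$.

In Stage 3 the scores have law $\pi_0N(0,1)+\pi_1N(\rho_n,1)$, with $\rho_n\to\rho$ in probability. The three limits follow, uniformly in $c$, from the Glivenko--Cantelli theorem. Take $q'$ strictly between $1/\Psi(c^*+\alpha)$ and $q$. The inequality $t\le q'(N+1)$ then holds w.h.p.\ on any bounded interval $[c^*+\alpha,\bar c]$. Above $\bar c$, \eqref{eq:os} gives $t\le O_P(1)(N+1)/\Psi(\bar c)$. Now let $\bar c\to\infty$.
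\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:head}]
For part 1, choose $s$ strictly between $\limsup k_0/K$ and $s_q$, and put $k=\lfloor sK\rfloor$. By Theorem~\ref{th:lower} and \eqref{eq:tV}, $t_{k+1}\ge(v(s)/\pi_0-o_P(1))K$. Since $v(s)>\pi_0qs$, this exceeds $q(k+1)$ w.h.p. Hence $R\le k$.

For part 2, we may take $J_n\le L$, so that Lemma~\ref{lem:finish} applies. Choose $s$ strictly between $s_q$ and $\liminf k_0/K$. By Theorem~\ref{th:upper}, uniformly for $k_0\le k\le k_n$,
\[
t_k/k\le v(s)/(\pi_0s)+o_P(1),\qquad\text{and}\qquad v(s)/(\pi_0s)<q .
\]
So w.h.p.\ the procedure passes Stage 1, and it does so with $t_{k_n}/k_n\to0$. By Lemma~\ref{lem:finish}, the ratio of total null mass to total captures stays $o_P(1)$ during Stage 2. By the same lemma, the procedure does not halt in Stage 3 before the threshold $c^*+\alpha$. At the threshold $c^*-\alpha$, the number of captures is of order $n$ and so exceeds $k_0$. There the ratio tends to $1/\Psi(c^*-\alpha)>q$, because the first two stages contribute only $o_P(n)$ captures. The final threshold therefore tends to $c^*$, and the limits in Lemma~\ref{lem:finish} show that the oracle is attained.
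\end{proof}

\section{The Critical Dimension under Exact FDR Control}\label{sec:exact}

A procedure with a positive head start always rejects something, so its FDR is one when all hypotheses are null. We now require FDR control and allow an arbitrary stopping rule. Condition \eqref{eq:regime} is no longer assumed.

\begin{theorem}\label{th:dim}
\begin{enumerate}
\item Suppose that an NR procedure has FDR at most $q$ when all hypotheses are null. Then, for all $n$ and $d$,
\[
\PP(R=0)\ge(1-q)^\Lambda-\frac2n,\qquad
\log\Lambda=\frac{\rho^2}{2}\Big\{\Big(1+\frac{\rho+2\sqrt{\log n}}{\sqrt d}\Big)^2-1\Big\}.
\]
Such procedures cannot attain the oracle unless $d=o(\log n)$. If $d/\log n\to\infty$, the expected fraction of non-nulls they reject is at most $q+o(1)$.
\item If $d=o(\log n)$, some sequence of NR procedures attains the oracle and has FDR at most $q$ for every $n$. The FDR bound holds whenever the null $z$-values are independent $N(0,I_d)$ vectors, independent of the non-null $z$-values.
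\end{enumerate}
\end{theorem}

The power $q$ in part 1 is also achieved without data, by rejecting everything with probability $q$.

\begin{proof}
\emph{Part 1.} Let $A$ be the set on which $T_0$ reaches its cutoff, and let $a=F_0(A)$. This set depends only on the seed, and $R=0$ exactly when it contains no data point. FDR control under the global null means that $\EE(1-a)^n\ge1-q$.

Let $\bar F=\int F_\mu\,d\sigma$. By \eqref{eq:sphere}, $d\bar F/dF_0\le\Lambda$ on the ball of radius $\sqrt d+\rho+2\sqrt{\log n}$. By Gaussian concentration, $\bar F$ gives mass at most $n^{-2}$ to the complement. So $\bar F(A)\le\Lambda a+n^{-2}$. Now use Jensen's inequality twice, and the bound $(1-y)^n\ge e^{-ny}-1/n$ on $[0,1]$:
\[
\PP(R=0)\ge\EE\{1-\bar F(A)\}^n\ge\EE e^{-n\Lambda a}-\frac2n\ge\{\EE(1-a)^n\}^\Lambda-\frac2n .
\]
The consequences follow because $\Lambda$ is bounded along any subsequence on which $d/\log n$ is bounded below, and $\Lambda\to1$ if $d/\log n\to\infty$.

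\emph{Part 2.} Let $\epsilon<1/2$, and define $r_n$ by $F_0(\|z\|\ge r_n)=q/n$. Replace Stage 1 of Algorithm~\ref{alg} as follows. Among the points with tag below $\epsilon$ and norm at least $r_n$, capture the one of largest norm, and halt if there is none. Put $\uv=z_1/\|z_1\|$. Halt in Stage 2 if $t$ exceeds $\epsilon q(N+1)$, and in Stage 3 if $t$ exceeds $(1-2\epsilon)q(N+1)$.

The overall FDP is at most the sum of the FDPs of the three stages. The first stage captures a null with probability at most $\epsilon q$. Consider a later stage, with level $\tilde q\in\{\epsilon q,(1-2\epsilon)q\}$ and a fold of length $\tilde\epsilon$. Condition on the tags, the non-null points and the earlier folds. The stage is a step-down test with independent uniform null $p$-values. Its number of rejections $R'$ is nonincreasing in each $p$-value, and every rejected $p$-value is at most $\beta R'$, where $\beta=\tilde q/(n\tilde\epsilon)$.

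The argument of \cite{BR08} now applies. Vary one null $p$-value with the others fixed, and let $k$ be the least value of $R'$ at which that null is rejected. Its rejection then implies $p\le\beta k$ and $R'\ge k$. So it contributes at most $\beta$ to the expected FDP. The fold contains at most $n\tilde\epsilon$ nulls on average, so the stage has FDR at most $\tilde q$. The three bounds add up to $q$.

For the power, first fix $\epsilon$. We have $r_n^2\ge\log n$ for large $n$. On a sphere of radius at least $r_n$, the inequality $\cosh y\ge y^2/2$ shows that the mean of $\pi_1\ell_\mu$ is at least
\[
\Gamma_0=\pi_1e^{-\rho^2/2}\rho^2r_n^2/(2d)\to\infty .
\]
The first region thus contains at least $\epsilon q\Gamma_0$ points on average, and so contains a point w.h.p. Given all tags and norms, $z_1$ has density proportional to $\pi_0+\pi_1\ell_\mu$ on its sphere. For each $y$, the event $\ip{\mu}{z_1}\le y$ therefore has conditional probability at most $(1+e^y)/\Gamma_0\to0$. W.h.p.\ all data points have norm $O(\sqrt{\log n})$, and $L\sim\log n$. Hence $\sqrt L\ip{\mu}{\uv}\to\infty$, and $\epsilon\Gamma\to\infty$ in probability.

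These conclusions persist if $\epsilon\to0$ sufficiently slowly, with $\epsilon\ge1/L$. By Lemma~\ref{lem:finish}, the procedure then passes Stage 2 w.h.p.\ and halts in Stage 3 at a threshold tending to $c^*$.
\end{proof}

Outside the NR class, $d=o(n)$ is enough. Take $\epsilon=\sqrt{d/n}$. The mean of the points with tags below $\epsilon$ is within $o_P(1)$ of $\pi_1\mu$. Reject none of these points, and run Stage 3 in the direction of their mean with the step-down test above. The analysis of Stage 3 used only a consistent direction and $\epsilon\to0$. So this ordinary sample splitting procedure controls the FDR and attains the oracle.

\section{Numerical Illustration}\label{sec:num}

The curve has a closed form. With $G(x)=1-(1+x)e^{-x}$,
\[
\kappa(x)=\frac{x^2}{2}+2\omega G(x)+\frac{\omega^2}{4}G(2x),\qquad
v(\kappa(x))=\omega G(x)+\frac{\omega^2}{4}G(2x).
\]
The first simulation of AES uses $\pi_0=0.8$, $\rho=2$ and $q=0.1$. Table~\ref{tab:curve} evaluates the curve for these values. Here $v(\infty)=8$ and $s_q\approx100$. The unavoidable number of false discoveries is asymptotically $0.5\,d/\log(n/d)$, and the critical head start is about $6.25\,d/\log(n/d)$. These are limiting values. They are not predictions for the dimensions $d\le10$ in that simulation.

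\begin{table}[h]
\centering
\caption{The optimal curve for $\pi_0=0.8$. Counts are in units of $K$.}\label{tab:curve}
\begin{tabular}{lccccc}
\hline
Log-likelihood ratio $x$ & 0.5 & 1 & 2 & 4 & 8\\ \hline
Rejections $s=\kappa(x)$ & 1.90 & 4.99 & 10.39 & 19.26 & 43.98\\
False discoveries $v(s)$ & 1.42 & 3.43 & 6.01 & 7.62 & 7.99\\
Least FDP $v(s)/s$ & 0.74 & 0.69 & 0.58 & 0.40 & 0.18\\ \hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

An NR procedure must reject a hypothesis in order to learn from it. In the Gaussian shift model with $\log n\ll d\ll n$, its first rejections are no better than random, and Theorems~\ref{th:lower} and~\ref{th:upper} give the exact rate at which they can improve. No change of density estimator avoids this cost, since the lower bound covers rules that know the whole model except the direction of $\mu$. For the same reason, the lower bounds hold in the worst case over any family of alternatives that contains this one.

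The cost is $o(n)$, so it disappears from the FDP of a run that reaches the oracle. In this sense the rejected $z$-values do contain enough information, as AES suggested. The difficulty is that the cost must be paid before the procedure knows that any signal is present, which FDR control under the global null does not permit.

Our results are first-order limits for fixed $\rho$ and $\pi_0$, and we give no rates of convergence. We do not know whether the curve $v$ can be attained without knowing these two parameters. Rare alternatives, and structured directions such as sparse $\mu$, would require a separate analysis.

\end{document}
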